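\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ex}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\convdistr}{\stackrel{d}{\to}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\title{Lower bounds and random rates for the empirical process of residuals
under long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression with i.i.d.\ predictors and linear long memory errors with
memory parameter $\alpha<1/2$, under moment and smoothness conditions on the
innovations. For the least squares line, the residual empirical process is known
to be of order $n^{1-\alpha}$, up to a slowly varying factor. We prove that no
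fit from a class of pseudo-dimension $n^v$, $v<1-\alpha$, makes it of smaller
order in probability, even if the fit is chosen with knowledge of the error
distribution. The threshold is sharp: in the linear model, piecewise linear fits
with $n^v$ pieces, $v>1-\alpha$, bring it down to at most $n^{1/2+o(1)}$. For
$0<v<1-\alpha$, the best rate of such fits is random, and is decided by the step
at which a random moment problem becomes unsolvable. Each exponent $1-j\alpha$
with $2j\alpha<1$ and $v<1-(2j-1)\alpha$ occurs with positive limiting
probability, and we find the limit law on each of these scales.
\end{abstract}

\section{Introduction}
Suppose that we observe
\[
Y_i=m(X_i)+\ve_i,\qquad i=1,\ldots,n,
\]
where the predictors are i.i.d.\ and independent of the errors. The errors form a
linear process with marginal distribution function $F$ and density $f$, and their
covariances are regularly varying with index $-\alpha$, $0<\alpha<1/2$. For a
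candidate regression function $g$ and a class $\cM_n$ of candidates, put
\[
\hat K_n(x;g)=\sum_{i=1}^n\left(\ind{Y_i-g(X_i)\le x}-F(x)\right),\qquad
D_n=\inf_{g\in\cM_n}\sup_x|\hat K_n(x;g)| .
\]
Our aim is to find the size of $D_n$. It is the minimum distance
Kolmogorov--Smirnov statistic (cf.\ \cite{Pollard}) for the hypothesis that the
errors have distribution $F$. It is also a lower bound for the residual empirical
process of every estimator with values in $\cM_n$.

Up to slowly varying factors, the process $\hat K_n(\cdot\,;m)$ of the true errors
is of order $n^{1-\alpha/2}$. It has an expansion with terms of orders
$n^{1-r\alpha/2}$, $r=1,2,\ldots$; see \cite{HoHsing,Wu}. Estimation of a mean or
of an intercept can remove the first term \cite{ChanLing,Kulik,KoulSurgailis}, and
a related effect occurs in error density estimation \cite{KulikWichelhaus}. Lorek
and Kulik \cite{LorekKulik} identified what is left for the least squares line: a
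process of order $n^{1-\alpha}$ with limit $f'(x)Q$, where $Q=Z_2-Z_1^2/2$, $Z_1$
is normal and $Z_2$ is a Rosenblatt variable. These results concern particular
estimators. They leave open whether a better fit can remove the second term too,
and then the later ones.

The following heuristic shows what to expect. Take the line through
$(\bar X,\bar Y)$ whose slope is wrong by $t$. The mistake adds independent noise
of variance $t^2\Var(X)$ to the errors. With $\delta^2$ of order $n^{-\alpha}$,
this gives
\[
n^{-1}\hat K_n(x;g)\approx f'(x)\left(\delta^2Q+\tfrac12t^2\Var(X)\right).
\]
If $Q<0$, a suitably wrong slope cancels the second term. If $Q>0$, we would need
noise of negative variance. To cancel further terms we need noise with further
prescribed random moments. This is a Hamburger moment problem, and we can continue
until the first index $J$ at which its Hankel determinant is negative.

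Theorem \ref{thm:main} shows that this obstruction applies to all classes of
moderate dimension, and that it gives the exact size of $D_n$ for sufficiently
flexible classes. In particular, the order found in \cite{LorekKulik} cannot be
improved with $n^v$ degrees of freedom, $v<1-\alpha$. The exponent of the best
rate is the random variable $1-J\alpha$, provided that $2J\alpha<1$ and
$v<1-(2J-1)\alpha$. Theorem \ref{thm:rich} shows that the restriction on $v$ is
sharp: just above it, \textit{all} long memory terms can be removed at once.
Section \ref{sec:par} gives an explicit linear fit which attains the lower bound
for symmetric unimodal errors, and Section \ref{sec:nonpar} treats piecewise
linear fits.

Some ingredients have precedents. For i.i.d.\ errors, the effect of a growing
dimension on residuals of $M$-estimators was studied in \cite{Portnoy,Mammen}.
Hankel determinants of deconvolved moments were used for mixture models in
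\cite{Lindsay}, and the slow rate for the slope in Corollary \ref{cor:par}
resembles the $n^{-1/4}$ rate for mixtures in \cite{Chen}. Our lower bounds are
about residual processes, not about arbitrary estimators of $F$. We do not treat
dependent predictors, and we do not prove lower bounds of order $\sqrt n$.

\section{Preliminaries: LRD errors and a moment problem}
We write $\|\cdot\|$ for the supremum norm, $\partial$ for differentiation, and
$x^\pm=\max(\pm x,0)$. The notation $A_n\prec a_n$ means that
$A_n=O_P(n^\vartheta a_n)$ for every $\vartheta>0$. The following conditions are
assumed throughout.
\begin{itemize}
\item[(E)] $\ve_i=\sum_{l\ge0}c_l\eta_{i-l}$, where $c_0=1$,
$c_l\sim l^{-(1+\alpha)/2}L_0(l)$, $0<\alpha<1/2$, and $L_0$ is positive and
slowly varying. The $\eta_i$ are i.i.d.\ and centered, $\Ex\eta_0^4<\infty$ and
$\Ex\ve_0^2=1$. The variable $\eta_0$ has an absolutely continuous density with
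an integrable derivative.
\item[(P)] $X,X_1,X_2,\ldots$ are i.i.d.\ real variables with a continuous
distribution function $F_X$, independent of the $\eta_i$.
\end{itemize}
Infinitely many $c_l$ are nonzero, so $F$ is smooth and all $F^{(r)}$, $r\ge1$,
are bounded, integrable and vanish at infinity.

Let $k\ge2$ be the largest integer with $k\alpha<1$, and let
$\delta=\delta_n=n^{-\alpha/2}L_0(n)$. Note that $\delta^{k+1}\prec n^{-1/2}$.
Define
\[
Z_{n,r}=\frac1{n\delta^r}\sum_{i=1}^n\ \sum_{0\le l_1<\cdots<l_r}\
\prod_{s=1}^rc_{l_s}\eta_{i-l_s},\qquad
U_n(z)=1+\sum_{r=1}^kZ_{n,r}z^r .
\]
It is known \cite{BaiTaqqu} that
\begin{equation}\label{eq:joint}
(Z_{n,1},\ldots,Z_{n,k})\convdistr(Z_1,\ldots,Z_k),
\end{equation}
where the $Z_r$ are Hermite variables of orders $1,\ldots,k$ driven by the same
noise. We use their spectral form \cite{Taqqu}. Let $W$ be the Hermitian Gaussian
random measure with control measure a suitable positive multiple of
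$|x|^{\alpha-1}dx$. Put $\xi_M(t)=\int_{|x|\le M}e^{itx}W(dx)$ and
$s_M^2=\Var(\xi_M(0))$. Then, in $L^2$ for each coefficient up to order $k$,
\begin{equation}\label{eq:spectral}
U(z):=1+\sum_{r=1}^kZ_rz^r=\lim_{M\to\infty}\int_0^1
e^{z\xi_M(t)-s_M^2z^2/2}\,dt \pmod{z^{k+1}}.
\end{equation}
We do not standardize the $Z_r$. The scaling $\sigma_{n,2}$ of \cite{LorekKulik}
is asymptotically a constant multiple of $n\delta^2$.

Let $F_n$ be the empirical distribution function of the errors. The next lemma is
a version of the expansion in \cite{HoHsing,Wu}. Section \ref{sec:LRD} has a short
proof under (E), which also covers integer $1/\alpha$.

\begin{lem}\label{lem:exp}
$F_n=U_n(-\delta\partial)F+R_n$, where $\|R_n\|\prec n^{-1/2}$.
\end{lem}

To undo the operator $U_n(-\delta\partial)$ by a convolution, we need a law with
moment generating function $1/U_n$. Accordingly, define
\[
\frac1{U(z)}=\sum_{r\ge0}\mu_r\frac{z^r}{r!},\qquad
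H_j=\det(\mu_{a+b})_{0\le a,b\le j},\qquad
J=\min\{1\le j\le k/2:H_j\le0\},
\]
with $\min\emptyset=\infty$. On $\{J\ge j\}$ let $\lambda_j=-H_j/H_{j-1}$. For
example,
\[
\mu_1=-Z_1,\qquad \mu_2=2Z_1^2-2Z_2,\qquad \lambda_1=2Q,\quad
\mbox{where } Q=Z_2-\tfrac12Z_1^2 .
\]
The same quantities computed from $U_n$ are denoted by $\mu_{n,r}$, $J_n$,
$\lambda_{n,j}$, $Q_n$.

We recall Gauss quadrature \cite[Chapter 1]{Akhiezer}. If
$H_1,\ldots,H_{j-1}>0$, then there is a unique probability law with exactly $j$
atoms $z_1<\cdots<z_j$ and with moments $\mu_1,\ldots,\mu_{2j-1}$. We call it the
$j$-point law. Its atoms and weights are continuous in these moments. If
${\cal L}$ is the linear functional with ${\cal L}(z^r)=\mu_r$, then
\begin{equation}\label{eq:quad}
{\cal L}(\Pi^2)=-\lambda_j,\qquad \Pi(z)=\prod_{a=1}^j(z-z_a).
\end{equation}
Since $\Pi$ vanishes at the atoms, the $j$-point law has $2j$th moment
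$\mu_{2j}+\lambda_j$.

\begin{lem}\label{lem:support}
The support of $(Z_1,\ldots,Z_k)$ is $\mathbb R^k$. For $1\le j\le k/2$ we have
$P(H_j=0)=0$ and $P(J=j)>0$. Also, $P(J=\infty)>0$.
\end{lem}
The proof is in Section \ref{sec:support}.

\section{Results}
The classes $\cM_n$ are nonrandom, and extrema over them are assumed to be
measurable. Let $V_n\ge1$ be a bound on the pseudo-dimension of $\cM_n$, that is,
on the VC dimension of its subgraphs. For a linear space this is the usual
dimension. For upper bounds only, we use the following condition.
\begin{itemize}
\item[(S)] $\cM_n$ contains $m-u$ for every step function $u$ with at most $N_n$
pieces.
\end{itemize}

\subsection{Classes of moderate dimension}
Let ${\cal K}_j$ be the convex cone generated by the functions $\pm F^{(r)}$,
$1\le r<2j$, and $F(\cdot-y)-F$, $y\in\mathbb R$. Put
\[
\gamma_j=\inf_{G\in{\cal K}_j}\left\|F^{(2j)}/(2j)!+G\right\| .
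\]

\begin{thm}\label{thm:main}
Assume {\rm (E)} and {\rm (P)}. Let $j\ge1$, $2j\alpha<1$, and suppose that
\begin{equation}\label{eq:dim}
V_n\log n=o(n\delta^{4j-2}).
\end{equation}
\begin{itemize}
\item[{\rm (a)}] We have $\gamma_j>0$ and, on the event $\{J_n\ge j\}$,
\begin{equation}\label{eq:lower}
D_n\ge n\delta^{2j}\left(\gamma_j\lambda_{n,j}^++o_P(1)\right).
\end{equation}
\item[{\rm (b)}] If {\rm (S)} holds with $N_n\to\infty$, then there is equality
in {\rm (\ref{eq:lower})}, and in $[0,\infty]$,
\[
\frac{D_n}{n\delta^{2j}}\convdistr
\begin{cases}\infty,&J<j,\\ \gamma_j|H_j|/H_{j-1},&J=j,\\ 0,&J>j.\end{cases}
\]
\end{itemize}
\end{thm}

\begin{rem}
For $j=1$ the event $\{J_n\ge1\}$ is certain, and (\ref{eq:dim}) reads
$V_n\log n=o(\sigma_{n,2})$. Hence, for every random element $\hat m$ of such a
class and every $t>0$,
\[
\liminf_{n\to\infty}P\left(\|\hat K_n(\cdot\,;\hat m)\|>tn\delta^2\right)
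\ge P(2\gamma_1Q>t)>0 .
\]
Thus the residual process is never $o_P(\sigma_{n,2})$. Here $\hat m$ need not be
linear in the data or consistent, and it may depend on $m$ and $F$.
\end{rem}

\subsection{Classes of large dimension}
Since $n\delta^{4j-2}=n^{1-(2j-1)\alpha+o(1)}$, the next result shows that the
exponent in (\ref{eq:dim}) is the best possible for every $j$.

\begin{thm}\label{thm:rich}
Assume {\rm (E)} and {\rm (P)}. Let $j\ge1$, $2j\alpha<1$, and suppose that
{\rm (S)} holds with $N_n\ge n^v$, where $v>1-(2j-1)\alpha$. Then
\[
D_n\ind{J_n\ge j}\prec\sqrt n .
\]
In particular, $D_n\prec\sqrt n$ if $v>1-\alpha$.
\end{thm}
The fits built in the proof use the unobserved errors. They serve only to bound
the infimum $D_n$, which is a function of the data and of $F$.

We shall use the following notation. For $u=m-g$ the residuals are
$\ve_i+u(X_i)$. Let $\hat F_u$ be their empirical distribution function, let
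$\nu_u$ be the law of $u(X)$, and put
\[
d(u)=\|\hat F_u-F\|,\qquad s(u)^2=\int(y^2\wedge1)\,\nu_u(dy).
\]
Then $D_n=n\inf d(u)$ over $u\in m-\cM_n$. In Section \ref{sec:lower} we show
that, under (\ref{eq:dim}) and uniformly over these $u$,
\begin{equation}\label{eq:local}
s(u)^2\le O_P(1)\left(d(u)+\delta^2\right).
\end{equation}

\subsection{Application to parametric regression}\label{sec:par}
Let $m(x)=\beta_0+\beta_1x$. Let $\hat\beta_1$ be the least squares slope,
$\hat s^2$ the mean of the squared least squares residuals, and
$s_X^2=n^{-1}\sum(X_i-\bar X)^2$. Recall that $\Ex\ve_0^2=1$, and define
\[
\tilde m(x)=\bar Y+\tilde\beta_1(x-\bar X),\qquad
\tilde\beta_1=\hat\beta_1+\sqrt{(1-\hat s^2)^+}\big/s_X .
\]
Put $\kappa=\inf_a\|f'+af\|$. It is positive, as $f$ and $f'$ are linearly
independent.

\begin{cor}\label{cor:par}
Assume {\rm (E)}, {\rm (P)} and $\tau^2=\Var(X)<\infty$. Let $m$ be linear, and
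let $\cM_n$ consist of all linear functions.
\begin{itemize}
\item[{\rm (a)}] $D_n/(n\delta^2)\convdistr\kappa Q^+$. The slope $\check\beta_1$
of any line which attains $D_n$ up to $o_P(n\delta^2)$ satisfies
$\tau|\check\beta_1-\beta_1|/\delta\convdistr\sqrt{2Q^-}$.
\item[{\rm (b)}] Uniformly in $x$,
$\hat K_n(x;\tilde m)=n\delta^2\left(f'(x)Q_n^++o_P(1)\right)$.
\item[{\rm (c)}] If $f$ is symmetric and unimodal, then
$2\gamma_1=\kappa=\|f'\|$. In this case $\tilde m$ attains the bound
{\rm (\ref{eq:lower})} with $j=1$.
\end{itemize}
\end{cor}

\begin{rem}
Least squares gives $f'(x)Q_n$ in place of $f'(x)Q_n^+$. So, for Gaussian errors
say, on $\{Q_n>0\}$ it is asymptotically optimal, constant included, against every
class with $V_n\log n=o(\sigma_{n,2})$. On $\{Q_n<0\}$ it is beaten by an order of
magnitude. Among linear fits the price is a slope error of order $\delta$ instead
of $n^{-1/2}$.
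\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:par}]
Given the errors, the points $(\ve_i,X_i)$ are independent. The
Vapnik--Chervonenkis inequality for half-planes gives
$\sup_u\|\hat F_u-F_n*\nu_u\|\prec n^{-1/2}$ over linear $u$. Write
\[
u(X)=\delta(-Z_{n,1}+a+bX^*),\qquad X^*=(X-\Ex X)/\tau .
\]
We have $U_n(z)e^{-Z_{n,1}z}=1+Q_nz^2+\cdots$. By Lemma \ref{lem:exp} and Taylor's
formula, uniformly for bounded $a,b$,
\begin{equation}\label{eq:lin}
\hat F_u-F=-\delta af+\delta^2\left(Q_n+\tfrac12(a^2+b^2)\right)f'+o_P(\delta^2).
\end{equation}
The choice $a=b=0$ shows that only $u$ with $d(u)=O_P(\delta^2)$ matter. For
these, $s(u)=O_P(\delta)$ by (\ref{eq:local}). By compactness of the unit circle,
$\Ex[(x+yX^*)^2\wedge1]\ge c((x^2+y^2)\wedge1)$ with $c>0$. Therefore
$a,b=O_P(1)$, and then $a=O_P(\delta)$ by (\ref{eq:lin}). Minimizing
$d(u)/\delta^2$ over $a$ leaves $\kappa|Q_n+b^2/2|+o_P(1)$. The minimum over $b$
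is $\kappa Q_n^++o_P(1)$, and near-minimizers satisfy $b^2=2Q_n^-+o_P(1)$. This
proves (a).

The diagonal part of $\ve_i^2$ is a moving average of the $\eta_i^2$ with summable
coefficients. Hence $n^{-1}\sum\ve_i^2=1+2\delta^2Z_{n,2}+O_P(n^{-1/2})$. Since
$\hat\beta_1-\beta_1=O_P(n^{-1/2})$, we get
$\hat s^2=1+2\delta^2Q_n+O_P(n^{-1/2})$. So $\tilde m$ corresponds to
$b^2=2Q_n^-+o_P(1)$ and $a=O_P(n^{-1/2})$, and (b) follows from (\ref{eq:lin}).

For (c), take $x_0>0$ with $f'(x_0)=-\|f'\|$. The functional
$G\mapsto(G(-x_0)-G(x_0))/2$ has norm one, vanishes at $f$, and equals $\|f'\|$ at
$f'$. It is nonnegative at $F(\cdot-y)-F$, because
$P(|\ve_0+y|\le x_0)\le P(|\ve_0|\le x_0)$. Thus $2\gamma_1\ge\|f'\|$, while
$2\gamma_1\le\kappa\le\|f'\|$ by definition.
\end{proof}

\subsection{Nonparametric fits}\label{sec:nonpar}
\begin{cor}\label{cor:nonpar}
Assume {\rm (E)} and {\rm (P)}, and let $m$ be linear. Let $\cM_n$ consist of all
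piecewise linear functions, not necessarily continuous, with at most
$\lceil n^v\rceil$ pieces. Suppose that $0<v<1$ and $v\ne1-(2j-1)\alpha$ for
$1\le j\le k/2$. Then
\[
\frac{\log(D_n\vee\sqrt n)}{\log n}\convdistr
\begin{cases}1-J\alpha,&\mbox{if } J<\infty \mbox{ and } v<1-(2J-1)\alpha,\\
1/2,&\mbox{otherwise.}\end{cases}
\]
\end{cor}

For example, let $\alpha=0.1$. For $v=0.2$ the limit takes each of the values
$0.9$, $0.8$, $0.7$, $0.6$, $0.5$ with positive probability. For $v=0.8$ only
$0.9$ and $0.5$ remain.

\begin{rem}
The proof of (\ref{eq:lower}) uses the residuals only through Lipschitz test
functions; see (\ref{eq:basic}). So the bound extends to all fits within uniform
distance $o(\delta^{2j})$ of $\cM_n$. If $X\in[0,1]$, it therefore holds with
$j=1$ for the class of all functions with a given Lipschitz constant: approximate
them by step functions on $\lceil\sqrt n\rceil$ equal cells.
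\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:nonpar}]
Condition (S) holds with $N_n=\lceil n^v\rceil$, and we may take $V_n=3N_n$.
Indeed, split $3N_n$ points into consecutive triples, and label each triple in a
way that no line realizes. This labelling needs $N_n$ breakpoints, and only
$N_n-1$ are available. On $\{J_n=j\}$ apply Theorem \ref{thm:main} if
$v<1-(2j-1)\alpha$, and Theorem \ref{thm:rich} otherwise. On $\{J_n=\infty\}$
apply (\ref{eq:next}) below with $j=\lfloor k/2\rfloor$, which gives
$D_n\prec\sqrt n$. Conclude by (\ref{eq:joint}) and Lemma \ref{lem:support}.
\end{proof}

\section{Technical details}
We split $\hat F_u-F$ into the LRD part $F_n*\nu_u-F$ and the design part
$\hat F_u-F_n*\nu_u$. The lower bound comes from a test function which is
nonnegative and looks like $\Pi^2$ on the scale $\delta$. In Theorem
\ref{thm:rich}, the design part is made to cancel the LRD part.

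By (\ref{eq:joint}) and Lemma \ref{lem:support}, it is enough to prove the two
theorems on the event that $(Z_{n,1},\ldots,Z_{n,k})$ lies in a fixed compact set
on which no $H_i$, $i\le k/2$, vanishes. Constants $c,C>0$ may depend on this set.

\subsection{LRD part}\label{sec:LRD}
\begin{proof}[Proof of Lemma \ref{lem:exp}]
We apply the martingale decomposition of \cite{HoHsing,Wu} to characteristic
functions. Let $x_l=itc_l\eta_{-l}$, $\phi_l=\Ex e^{x_l}$ and
$S_l=\sum_{p\ge l}x_p$. Let $e_{l,r}$ be the $r$th elementary symmetric function
of $(x_p)_{p\ge l}$, and put
\[
T_{l,p}=e^{S_l}-\Ex[e^{S_l}]\sum_{r=0}^pe_{l,r},\qquad -1\le p\le k .
\]
For $p\ge0$ we have $T_{l,p}=\phi_lT_{l+1,p}+M_{l,p}$, where
\[
M_{l,p}=\left(e^{x_l}-\phi_l(1+x_l)\right)e^{S_{l+1}}+\phi_lx_lT_{l+1,p-1}.
\]
The variable $M_{l,p}$ is centered given $\eta_{-l-1},\eta_{-l-2},\ldots$, and
$T_{l,p}\to0$ in $L^2$ as $l\to\infty$. Hence
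\[
\|M_{l,p}\|_2\le Ct^2c_l^2+C|tc_l|\,\|T_{l+1,p-1}\|_2,\qquad
\|T_{l,p}\|_2^2\le\sum_{l'\ge l}\|M_{l',p}\|_2^2 .
\]
Fix $0<\vartheta<1/2$ and let $a=(1-2\vartheta)/(k+1)<\alpha$. Then
$|c_l|\le C(1+l)^{-(1+a)/2}$. Starting from $|T_{l,-1}|=1$, induction on $p\le k$
gives
\[
\|M_{l,p}\|_2\le C|t|(1+|t|)^{p+1}(1+l)^{-(1+(p+1)a)/2}.
\]
Consequently, the $l$th term of the orthogonal series
$T_{0,k}=\sum_l\phi_0\cdots\phi_{l-1}M_{l,k}$ has norm at most
$C(|t|\wedge1)(1+l)^{\vartheta-1}$. For $|t|\le1$ this is immediate. For $|t|>1$
and $l$ beyond a fixed index, use $|\phi_p|\le C/|c_pt|$ for $k+2$ fixed indices
$p$. For the remaining $l$ use $\|T_{0,k}\|_2\le C$, which holds because
$\Ex e^{it\ve_0}$ decays faster than any power of $t$.

The transform $\int e^{itx}dR_n(x)$ is the average of $n$ time shifts of
$T_{0,k}$. Grouping the terms by their most recent innovation, we bound its second
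moment by
\[
\frac{C(t^2\wedge1)}{n^2}\sum_{s\le n}
\Big(\sum_{i=s\vee1}^n(1+i-s)^{\vartheta-1}\Big)^2
\le C(t^2\wedge1)n^{2\vartheta-1}.
\]
The derivative of $U_n(-\delta\partial)F$ is uniformly $O_P(1)$. Esseen's
smoothing inequality on $[-n,n]$ now yields
$\|R_n\|=O_P(n^{\vartheta-1/2}\log n)$.
\end{proof}

We record a consequence. Let $\zeta$ have a law which may depend on the errors but
is supported in a fixed bounded interval. Let $\nu$ be the law of $\delta\zeta$,
and write $U_n(z)\Ex e^{z\zeta}=\sum_rt_rz^r$, the expectation being over $\zeta$
only. By Lemma \ref{lem:exp} and Taylor's formula,
\begin{equation}\label{eq:conv}
\Big\|F_n*\nu-\sum_{r=0}^kt_r(-\delta)^rF^{(r)}\Big\|\prec n^{-1/2}.
\end{equation}

\subsection{Design part}
If $G_n$ is the empirical distribution function of $n$ independent variables, not
necessarily identically distributed, then symmetrization and Doob's inequality
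give
\begin{equation}\label{eq:DKW}
\Ex\|G_n-\Ex G_n\|\le Cn^{-1/2}
\end{equation}
with an absolute constant. We also need a bound which is uniform in $u$. Its proof
is the usual one for relative deviations over VC classes. Put
$\rho_n=V_n\log n/n$.

\begin{lem}\label{lem:design}
Let $h$ have a bounded and integrable derivative. With probability tending to one,
for all $u\in m-\cM_n$,
\[
\Big|\int h\,d(\hat F_u-F_n*\nu_u)\Big|\le C\left(s(u)\sqrt{\rho_n}+\rho_n\right).
\]
\end{lem}

\begin{proof}
By linearity we may assume that $h$ is Lipschitz and nondecreasing, with values in
$[0,1]$. Condition on the errors. Let $a_i=h(\ve_i+u(X_i))-h(\ve_i)$, and define
$b_i$ in the same way from an independent copy $(X_i')$ of the design. Bars denote
averages over $i$.

The vector $(a,b)$ is determined up to $1/n$ in each coordinate by comparing each
$u(X_i)$ and $u(X_i')$ with $n$ thresholds. By Sauer's lemma, these comparisons
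have at most $(2n^2+1)^{V_n}$ outcomes. Swap $X_i$ and $X_i'$ independently at
random, and apply Hoeffding's inequality and the union bound. With probability
$1-O(1/n)$, for all $u$,
\[
|\bar a-\bar b|+|\overline{a^2}-\overline{b^2}|
\le C\sqrt{\rho_n(\overline{a^2}+\overline{b^2})}+C\rho_n .
\]
This implies $\overline{a^2}\le3\overline{b^2}+C\rho_n$, and therefore
\begin{equation}\label{eq:ghost}
|\bar a-\bar b|\le C\sqrt{\rho_n\overline{b^2}}+C\rho_n\quad\mbox{for all } u.
\end{equation}
Outside a set of designs $(X_i)$ of probability $O(1/n)$, the conditional
probability of (\ref{eq:ghost}) exceeds $1/2$. Fix such a design and any $u$.
Since $\Ex b_i^2\le Cs(u)^2$, with probability at least $1/2$ we have both
$\overline{b^2}\le Cs(u)^2$ and $|\bar b-\Ex\bar b|\le Cs(u)/\sqrt n$. The two
events intersect. This gives the required bound for
$\bar a-\Ex\bar b=\int h\,d(\hat F_u-F_n*\nu_u)$.
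\end{proof}

\subsection{Test functions}
Let ${\cal H}$ be the space of smooth functions whose derivatives of all positive
orders are bounded and integrable. For $h\in{\cal H}$ put
$\psi_h(y)=\Ex h(\ve_0+y)$. The map $h\mapsto\psi_h$ is linear and commutes with
$\partial$. Integration by parts and Lemma \ref{lem:exp} give
\[
\Big|\int h(x+y)\,dF_n(x)-U_n(\delta\partial)\psi_h(y)\Big|\le\|h'\|_1\|R_n\| .
\]
Also, $\int h\,d(\hat F_u-F)\le\|h'\|_1d(u)$. By Lemma \ref{lem:design}, with
probability tending to one, for all $u\in m-\cM_n$,
\begin{equation}\label{eq:basic}
\|h'\|_1\,d(u)\ge\int U_n(\delta\partial)\psi_h\,d\nu_u-\psi_h(0)
-C\left(\|R_n\|+s(u)\sqrt{\rho_n}+\rho_n\right).
\end{equation}
Applying that lemma to a basis, we see that (\ref{eq:basic}) holds simultaneously
for all $h$ in a bounded subset of a fixed finite-dimensional subspace of
${\cal H}$.

Choose $t_0>0$ such that $\phi(t)=\Ex e^{it\ve_0}$ has no zero in $[-t_0,t_0]$.
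Suppose that a real function has the form $\psi(y)=\int e^{ity}\chi(t)dt$, with
$\chi$ smooth and supported in this interval. Then $\psi=\psi_h$ for
$h(x)=\int e^{itx}\chi(t)\phi(t)^{-1}dt$, and $h\in{\cal H}$ because
$\phi\in C^2$. Let $w$ be the characteristic function of a smooth even density
supported in $[-t_0/j,t_0/j]$. Then
\[
c(y^2\wedge1)\le1-w(y)\le C(y^2\wedge1).
\]
The functions $1-w$, $(1-w)^j$ and $y^rw(y)$, $r\ge0$, are all of the form
$\psi_h$ with $h\in{\cal H}$.

\begin{lem}\label{lem:test}
We have $\gamma_j>0$. For every $\gamma\in(0,\gamma_j)$ there is
$h_*\in{\cal H}$ with $\|h_*'\|_1\le1$ such that $\psi_*=\psi_{h_*}$ satisfies
\[
\psi_*(y)\ge c(y^{2j}\wedge1)\quad(y\in\mathbb R),\qquad
\psi_*(y)=Ay^{2j}+O(|y|^{2j+1})\quad(y\to0),
\]
where $A>\gamma$.
\end{lem}

\begin{proof}
For a finite signed measure $\pi$ put
$\psi^\pi(y)=\int(F(x-y)-F(x))\pi(dx)$. If $\pi(dx)=-h'(x)dx$, then
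$\psi^\pi=\psi_h-\psi_h(0)$. The functional $\pi$ is nonnegative on ${\cal K}_j$
if and only if $\psi^\pi\ge0$ and $\psi^\pi(y)=O(y^{2j})$ at zero. By the
Hahn--Banach theorem in $C_0(\mathbb R)$, $\gamma_j$ is the maximum of
$(\psi^\pi)^{(2j)}(0)/(2j)!$ over such $\pi$ of total variation at most one. A
multiple of $(1-w)^j$ is admissible, so $\gamma_j>0$.

Take a maximizer $\pi$ and a small $t>0$. Then
$\psi^\pi+t(1-w)^j\ge ct(y^{2j}\wedge1)$. Replace $\pi$ by its convolution with a
centered normal law whose variance tends to zero. The total variation does not
increase, and the new $\psi^\pi$ has the form $\psi_h$, $h\in{\cal H}$. The change
$e$ in $\psi^\pi$ tends to zero uniformly, together with its first $2j$
derivatives. Now subtract $wq$, where $q$ is the Taylor polynomial of $e/w$ at
zero of degree $2j-1$. The coefficients of $q$ tend to zero, and
$|e-wq|\le o(1)(y^{2j}\wedge1)$.

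The resulting function is a $\psi_h$ with the required lower bound. Its leading
coefficient is at least $\gamma_j-o(1)$, and $\|h'\|_1\le1+Ct+o(1)$. Take $t$
small, then the variance small, and normalize.
\end{proof}

\subsection{Proof of (\ref{eq:local}) and of Theorem \ref{thm:main}(a)}
\label{sec:lower}
By assumption, $\rho_n=o(\delta^{4j-2})$ and $\|R_n\|=o_P(\delta^{2j})$. First use
(\ref{eq:basic}) with $\psi_h=1-w$. Since
\[
U_n(\delta\partial)(1-w)(y)\ge c(y^2\wedge1)-C\delta(|y|\wedge1)-C\delta^2,
\]
we get $Cd(u)\ge cs(u)^2-C\delta s(u)-C\delta^2$ with probability tending to one.
This proves (\ref{eq:local}).

Now work on $\{J_n\ge j\}$. Let $z_1,\ldots,z_j$ be the atoms of the $j$-point law
of the $\mu_{n,r}$; they are bounded. Take $\psi_*$ from Lemma \ref{lem:test}.
Choose $y_0>0$ such that $w$ and $(\psi_*/w)^{(2j)}$ are positive on $[-y_0,y_0]$.
Let $q_n$ be the polynomial of degree less than $2j$ which interpolates $\psi_*/w$
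and its derivative at $\delta z_1,\ldots,\delta z_j$. As $\psi_*/w$ has a zero of
order $2j$ at the origin, Newton's formula shows that the coefficients of $q_n$
are $O(\delta)$.

Put $\Psi=\psi_*-wq_n$. For $|y|\le y_0$, the remainder formula of interpolation
gives
\begin{equation}\label{eq:factor}
\Psi(y)=\omega(y)\prod_{a=1}^j(y-\delta z_a)^2 ,
\end{equation}
where $\omega(y)/w(y)$ is the divided difference of $\psi_*/w$ at $y$ and the $j$
double nodes. By the Hermite--Genocchi formula, this is an average of values of
$(\psi_*/w)^{(2j)}/(2j)!$. It follows that $\omega>0$, that $\omega(0)=A+o(1)$,
and that each derivative of $\omega$ is bounded uniformly in $n$. For $|y|>y_0$ we
have $\Psi(y)\ge c-O(\delta)$. Thus $\Psi\ge0$ on $\mathbb R$ for large $n$.

Our test function is
\[
\psi=\sum_{r=0}^{2j}\frac{\mu_{n,r}}{r!}\,\delta^r\Psi^{(r)} .
\]
It equals $\psi_h$, where $h$ lies in a fixed finite-dimensional subspace of
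${\cal H}$ and $h-h_*=O(\delta)$ in that space. In particular,
$\|h'\|_1\le1+o(1)$. By the definition of the $\mu_{n,r}$, uniformly on
$\mathbb R$,
\[
U_n(\delta\partial)\psi=\Psi+O(\delta^{2j+1})\ge-C\delta^{2j+1}.
\]
Write $[z^r]$ for a Taylor coefficient. By (\ref{eq:factor}) and (\ref{eq:quad}),
\[
\psi(0)=\delta^{2j}\sum_{r=0}^{2j}\mu_{n,r}\,[z^r]\left(\omega(\delta z)\Pi(z)^2\right)
=\delta^{2j}\left(-A\lambda_{n,j}+o(1)\right).
\]

Let $K$ be a constant which bounds $A\lambda_{n,j}^+$. If $d(u)\le K\delta^2$,
then $s(u)=O_P(\delta)$ by (\ref{eq:local}). The last term of (\ref{eq:basic}) is
then $o_P(\delta^{2j})$, and we obtain, uniformly in such $u$,
\[
d(u)\ge\delta^{2j}\left(A\lambda_{n,j}^++o_P(1)\right).
\]
If $d(u)>K\delta^2$, this is trivial. Since $A>\gamma$ and $\gamma<\gamma_j$ was
arbitrary, (\ref{eq:lower}) follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}(b)}
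Let $\nu$ be a law with a bounded number of atoms, chosen as a function of the
innovations. Since $F_X$ is continuous, $\nu=\nu_u$ for a step function $u$ with
that many pieces, and $u$ does not depend on the $X_i$. By (S) and (\ref{eq:DKW}),
applied conditionally on the innovations,
\begin{equation}\label{eq:realize}
D_n/n\le\|F_n*\nu-F\|+O_P(n^{-1/2}).
\end{equation}
On $\{J_n>j\}$ let $\zeta$ have the $(j+1)$-point law. Then
$U_n(z)\Ex e^{z\zeta}=1+O(z^{2j+2})$, and (\ref{eq:conv}) gives
\begin{equation}\label{eq:next}
D_n\ind{J_n>j}\prec n\delta^{2j+2}+\sqrt n .
\end{equation}
Condition (\ref{eq:dim}) was not used here. The bound gives
$D_n=o_P(n\delta^{2j})$ on this event, as required.

On $\{J_n=j\}$ write $\lambda=\lambda_{n,j}>0$. Fix an element of ${\cal K}_j$,
\[
G=\sum_{r=1}^{2j-1}\frac{a_r}{r!}(-\partial)^rF+\sum_{l=1}^Lb_l\left(F(\cdot-y_l)-F\right),
\qquad b_l\ge0 .
\]
For large $n$, let $\zeta$ have the $j$-point law with the perturbed moments
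$\mu_{n,r}+\lambda a_r\delta^{2j-r}$, $1\le r<2j$. By continuity, its $2j$th
moment is $\mu_{n,2j}+\lambda+o(1)$. Hence
\[
U_n(z)\Ex e^{z\zeta}=1+U_n(z)\Big(\lambda\sum_{r=1}^{2j-1}a_r\delta^{2j-r}\frac{z^r}{r!}
+(\lambda+o(1))\frac{z^{2j}}{(2j)!}+O(z^{2j+1})\Big).
\]
Let $\nu$ put mass $\lambda\delta^{2j}b_l$ at each $y_l$, and distribute the
remaining mass as $\delta\zeta$. By (\ref{eq:conv}), and since
$\|F_n-F\|=o_P(1)$,
\[
F_n*\nu-F=\lambda\delta^{2j}\left(F^{(2j)}/(2j)!+G\right)+o_P(\delta^{2j})
\]
uniformly. As $G$ is arbitrary, (\ref{eq:realize}) gives equality in
(\ref{eq:lower}).

Finally, (\ref{eq:dim}) implies the same condition for each $i<j$. By part (a),
$D_n/(n\delta^{2j})\to\infty$ in probability on $\{J_n=i\}$. The convergence in
distribution follows from (\ref{eq:joint}), Lemma \ref{lem:support} and the
continuous mapping theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:rich}}
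We may assume that $v<1$. Let $j'=j\vee2$ and $N=\lfloor n^v/j'\rfloor$. Then
\begin{equation}\label{eq:room}
\delta^{2j-1}\sqrt{n/N}=O(n^{-c})\quad\mbox{for some } c>0 .
\end{equation}
We work on $\{J_n\ge j\}$. For a function $G$ and an interval $I$, we write $G(I)$
for the increment of $G$ over $I$.

\medskip\noindent\textit{Step 1: the term to be cancelled.}
If $j\ge2$, let $\zeta$ have the $j$-point law. If $j=1$, let
$\zeta=\mu_{n,1}\pm1$ with equal probabilities. In both cases $\zeta$ has bounded
atoms $z_1,\ldots,z_{j'}$. Their gaps and their weights $p_1,\ldots,p_{j'}$ are
bounded away from zero, and $U_n(z)\Ex e^{z\zeta}=1+O(z^{2j})$. Define bounded
coefficients $b_r$ and a function $B$ by
\[
\frac{1-U_n(z)\Ex e^{z\zeta}}{e^{z_1z}-e^{z_2z}}=\sum_{r\ge2j-1}b_rz^r,\qquad
B=\sum_{r=2j-1}^{k-1}b_r(-\delta)^rF^{(r)} .
\]
Let $\nu$ be the law of $\delta\zeta$. By (\ref{eq:conv}) and Taylor's formula,
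\begin{equation}\label{eq:target}
\|F_n*\nu+B(\cdot-\delta z_1)-B(\cdot-\delta z_2)-F\|\prec n^{-1/2}.
\end{equation}

\medskip\noindent\textit{Step 2: writing $B$ as a weighted empirical function.}
We use a theorem of Bobkov \cite{Bobkov}. If $S$ is a sum of $p+1$ independent
variables with densities of bounded variation, then its score $(f_S'/f_S)(S)$ has
a finite $p$th absolute moment.

In the series for $\ve_0$, select $r-1$ disjoint blocks of $p+1$ nonzero terms.
Let $\varrho_1,\ldots,\varrho_{r-1}$ be the scores of the block sums; they are
independent. Place one derivative on the density of each block. For every interval
$I$ and all $r,p\ge1$, H\"older's inequality gives
\begin{equation}\label{eq:score}
\int_I|F^{(r)}|\le\Ex\left[|\varrho_1\cdots\varrho_{r-1}|\ind{\ve_0\in I}\right]
\le C_{r,p}F(I)^{1-1/p}.
\end{equation}

Fix $0<\vartheta<1/2$. Divide the line into $L=\lceil n^{1/2-\vartheta}\rceil$
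intervals with $F(I)=1/L$. By Lemma \ref{lem:exp} and (\ref{eq:score}) with large
$p$, all of them satisfy $F_n(I)\ge1/(2L)$ with probability tending to one. Put
\[
\theta_i=\frac{B(I)}{F_n(I)}\quad\mbox{if }\ve_i\in I,\qquad
B_n(y)=\frac1n\sum_{i=1}^n\theta_i\ind{\ve_i\le y}.
\]
The function $B$ vanishes at $\pm\infty$ and agrees with $B_n$ at the endpoints of
the intervals. So (\ref{eq:score}) yields
\begin{equation}\label{eq:weights}
\sum_{i=1}^n\theta_i=0,\qquad \theta_*:=\max_i|\theta_i|\prec\delta^{2j-1},\qquad
\|B_n-B\|=O_P(1/L).
\end{equation}
The weights do not depend on the design.

\medskip\noindent\textit{Step 3: the step function.}
Write $NF_X(X_i)=\ell_i+t_i$, with $\ell_i\in\{0,\ldots,N-1\}$ and $t_i\in[0,1)$.
The cell labels $\ell_i$ and the positions $t_i$ are independent and uniform. Let
\[
T_\ell=\frac N{N-1}\sum_{i=1}^n\theta_i\ind{\ell_i=\ell}.
\]
Given the innovations, $T_\ell$ has mean zero. By Bernstein's inequality,
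(\ref{eq:room}) and (\ref{eq:weights}),
\[
\max_\ell|T_\ell|=O_P\left(\theta_*\sqrt{(n/N)\log n}\right)=o_P(1).
\]
With probability tending to one we can therefore divide each $[\ell,\ell+1)$ into
intervals of lengths
\[
p_1+T_\ell,\quad p_2-T_\ell,\quad p_3,\ \ldots,\ p_{j'} .
\]
Attach the point $N$ to the last interval. Set $u(x)=\delta z_a$ when $NF_X(x)$
lies in the $a$th interval of its cell. This step function has at most
$j'N\le N_n$ pieces, so $D_n\le nd(u)$.

The function $u$ does not depend on the $t_i$. Given the innovations and the
labels, the residuals are thus independent. By (\ref{eq:DKW}), uniformly,
\begin{equation}\label{eq:mean}
\hat F_u=F_n*\nu+\Theta(\cdot-\delta z_1)-\Theta(\cdot-\delta z_2)+O_P(n^{-1/2}),
\end{equation}
where $\Theta(y)=n^{-1}\sum_iT_{\ell_i}\ind{\ve_i\le y}$.

\medskip\noindent\textit{Step 4: $\Theta$ is close to $B_n$.}
Let $\chi_{ii'}=\ind{\ell_i=\ell_{i'}}-1/N$. Since $\sum\theta_i=0$,
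\[
T_{\ell_i}-\theta_i=\frac N{N-1}\sum_{i'\ne i}\theta_{i'}\chi_{ii'} .
\]
For distinct unordered pairs, the $\chi_{ii'}$ are centered and uncorrelated, with
variance at most $1/N$. Hence, given the innovations, for every set ${\cal A}$ of
indices,
\[
\Ex\Big(\sum_{i\in{\cal A}}(T_{\ell_i}-\theta_i)\Big)^2\le C\theta_*^2|{\cal A}|\,n/N .
\]
Order the indices by the size of $\ve_i$. Each initial segment is a union of
$O(\log n)$ dyadic blocks, and the sizes of all dyadic blocks add up to
$O(n\log n)$. By the Cauchy--Schwarz inequality and (\ref{eq:room}),
\[
\|\Theta-B_n\|=O_P\left(\theta_*N^{-1/2}\log n\right)=o_P(n^{-1/2}).
\]
Together with (\ref{eq:target}), (\ref{eq:weights}) and (\ref{eq:mean}), this
gives $d(u)=O_P(n^{\vartheta-1/2})$. As $\vartheta$ is arbitrary, the theorem
follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:support}}\label{sec:support}
We use rapidly oscillating shifts, a device known from support theorems for Wick
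powers; see \cite{TsatsoulisWeber}. Identify $\mathbb R^k$ with the power series
with constant term one, taken modulo $z^{k+1}$. Let $\Sigma$ be the support of
$U$. For real $\varphi\in L^2[0,1]$ define, coefficientwise in $L^2$,
\[
\Phi_M(\varphi)=\lim_{M'\to\infty}\int_0^1\varphi(t)\,
e^{z(\xi_{M'}(t)-\xi_M(t))-(s_{M'}^2-s_M^2)z^2/2}\,dt .
\]
Extend $\Phi_M$ linearly to series in $z$. For $1\le r\le k$, the coefficient of
$z^r$ is a multiple Wiener--It\^o integral with second moment
\[
C_r\int_{\min|x_a|>M}|\hat\varphi(x_1+\cdots+x_r)|^2\prod_{a=1}^r|x_a|^{\alpha-1}dx
\le C\int_0^1\!\!\int_0^1\frac{\varphi(s)\varphi(t)}{|s-t|^{r\alpha}}\,ds\,dt .
\]
Since $r\alpha<1$, the last kernel defines a compact operator. So $\Phi_M$ maps
weakly convergent sequences to sequences convergent in $L^2$. By dominated
convergence, $\Phi_M(1)\to1$ as $M\to\infty$.

The map $\Phi_M$ is independent of $\xi_M$. By (\ref{eq:spectral}), the
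conditional law of $U$ given $\xi_M=g$ on $[0,1]$ is the law of
$\Phi_M(e^{zg})e^{-s_M^2z^2/2}$. Thus, for almost every $g$,
\begin{equation}\label{eq:supp}
\Phi_M(e^{zg})\,e^{-s_M^2z^2/2}\in\Sigma\quad\mbox{a.s.}
\end{equation}
The Gaussian process $\xi_M$ has full support in $C[0,1]$, because a signed
measure on $[0,1]$ whose Fourier transform vanishes on $[-M,M]$ is zero. As
$\Sigma$ is closed, (\ref{eq:supp}) holds for every $g\in C[0,1]$.

Fix any polynomial $T(z)=1+t_1z+\cdots+t_kz^k$. Since $s_M\to\infty$, the
coefficients of $T(z/s_M)e^{z^2/2}$ tend to those of $e^{z^2/2}$, whose Hankel
determinants are positive. By Gauss quadrature, for large $M$ there is a finitely
valued $\zeta$ with
\[
\Ex e^{z\zeta}=T(z)e^{s_M^2z^2/2}\pmod{z^{k+1}}.
\]
Choose uniformly bounded continuous $g_l$ such that $g_l^r\to\Ex\zeta^r$ weakly in
$L^2[0,1]$ for all $r\le k$. For instance, approximate $1/l$-periodic step
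functions which have the distribution of $\zeta$. Passing to the limit in
(\ref{eq:supp}) gives $\Phi_M(1)T\in\Sigma$ a.s. Letting $M\to\infty$ gives
$T\in\Sigma$. Hence $\Sigma=\mathbb R^k$.

The map $U\mapsto1/U$ is a polynomial homeomorphism of $\mathbb R^k$, so
$(\mu_1,\ldots,\mu_k)$ has full support too. The determinant $H_j$ equals
$H_{j-1}\mu_{2j}$ plus a polynomial in the lower moments. Therefore each sign
pattern of $(H_j)_{1\le j\le k/2}$ occurs on a nonempty open set, and has positive
probability. Finally, $H_j$ is a nonconstant element of a finite sum of Wiener
chaoses. Such a variable has an absolutely continuous law \cite{Shigekawa}, so
$P(H_j=0)=0$. \hfill$\Box$

\end{document}
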